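\documentclass[10pt,twocolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{A Sharp $3/2$ Bound on Channel Assignment for\\
Three-Antenna CoMP Transmissions in\\
Hexagonal Distributed Antenna Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many orthogonal channels are needed for coordinated
multipoint (CoMP) transmissions in a distributed antenna system. The
antennas form a hexagonal lattice, each user is served by the three
corners of the lattice triangle that contains it, and users with a
common antenna must receive different channels. Let $\Delta$ be the
largest number of users served by one antenna. We prove that
$\lceil 3\Delta/2\rceil$ channels suffice for every network size and
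every placement of the users, and we find such an assignment in
polynomial time. Some placements require $\lfloor 3\Delta/2\rfloor$
channels, so the bound is exact for even $\Delta$ and within one channel
for odd $\Delta$. Shannon's edge coloring bound, which settles the case
of two serving antennas, therefore extends up to rounding to three
serving antennas on this lattice. It fails for other planar antenna
layouts. We also show that the usual conflict-counting analysis of greedy
assignment yields exactly the factor $5/3$, and that the factor $3/2$ can
be approached for large $\Delta$ by local computation, given lattice
coordinates and the value of $\Delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a distributed antenna system (DAS), several antennas around a mobile
user can serve it jointly. Such coordinated multipoint (CoMP)
transmissions remove the strongest sources of interference. They also
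consume spectrum, because the channel of a user is occupied at all of its
serving antennas.

Zhang, Sun, Chen, Zhou, Wang, and Shroff \cite{Zhang2013} developed a
distributed power allocation algorithm for these systems. In the network
on which they evaluate it, the antennas form a hexagonal lattice, three
antennas are selected for each user by path loss, and a channel is reused
only by users with different antennas. The channel assignment is treated
there as a timetabling task that precedes power allocation, and the
number of channels is not analyzed. This number determines the total
bandwidth behind the reported rates. A feature of \cite{Zhang2013} is
that its step-sizes can be set from the antenna loads, i.e., the numbers
of users served by the antennas. We ask how much spectrum can be
guaranteed to suffice from the same information: \emph{if no antenna
serves more than $\Delta$ users, how many channels are needed?}

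With one serving antenna per user, the answer is $\Delta$. With two, the
users are the edges of a multigraph, and Shannon's theorem
\cite{Shannon1949} gives the sharp bound $\lfloor3\Delta/2\rfloor$. The
same edge coloring model underlies classical work on wireless link
scheduling \cite{Hajek1988}. With three serving antennas, the users are
the edges of a hypergraph with repeated edges, and the alternating paths
behind Shannon's theorem are no longer available. A direct greedy
argument gives $3\Delta-2$ channels. If time sharing is allowed, the
result of F\"uredi, Kahn, and Seymour \cite{Furedi1993} gives
$7\Delta/3$. The result of Chan and Lau \cite{Chan2012} improves this to
$2\Delta$ for tripartite hypergraphs, which include the lattice
considered here. The factor $2$ is sharp in that class.

A related line of research concerns frequency assignment in hexagonal
cellular networks. McDiarmid and Reed \cite{McDiarmid2000}, and Narayanan
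and Shende \cite{Narayanan2001}, showed that $4\omega/3+O(1)$ channels
suffice, where $\omega$ is the largest number of mutually conflicting
users. Their model is the special case of ours in which all occupied
triangles point in the same direction. Since $\omega$ can be as large as
$3\Delta/2$, their bound also leads to the factor $2$ when it is
expressed in terms of $\Delta$.

This paper determines the correct factor for the network of
\cite{Zhang2013}. To our knowledge, no factor below $2$ was previously
available, even with time sharing. Our contributions are the following:
\begin{itemize}
\item[1)] We give a polynomial-time algorithm that uses at most
$\lceil3\Delta/2\rceil$ channels whenever every serving set is a lattice
triangle. This is optimal in the worst case for even $\Delta$, and at
most one channel above the worst-case optimum for odd $\Delta$.

\item[2)] We show that a greedy assignment uses at most
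$\lfloor5\Delta/3\rfloor$ channels, and that counting conflicts cannot
certify a smaller factor for any order of the users. If no triangle
contains more than $\Delta/2$ users, the greedy assignment attains the
sharp bound $\lfloor3\Delta/2\rfloor$.

\item[3)] We deduce that the linear relaxation of weighted scheduling on
one channel has integrality gap exactly $3/2$ on this lattice. We also
obtain a distributed version of the algorithm, whose factor tends to
$3/2$ as the load and then the coordination range grow.

\item[4)] We exhibit a planar layout of six antennas for which service by
the three nearest antennas requires $2\Delta$ channels for even $\Delta$.
Hence the lattice geometry cannot be dropped from the assumptions.
\end{itemize}

Our algorithm reduces each row of the lattice to a list multicoloring
problem on a path. The solvability of such problems was characterized by
Cropper \emph{et al.} \cite{Cropper2000}, and our exchange lemma is an
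augmenting argument in the same spirit. The additional difficulty here is
that the lists are produced by the previous row, and they can make the
path problem infeasible. We show that reassigning two adjacent triangles
of the previous row at each obstruction always removes it.

Throughout the paper, $|S|$ is the cardinality of a set $S$, and
$[x]^+=\max\{x,0\}$.

Section~\ref{sec:model} states the model and the problem.
Section~\ref{sec:alg} describes the algorithm and its guarantees.
Section~\ref{sec:ex} gives the extremal examples, and
Section~\ref{sec:con} concludes. The proofs are in the appendices and do
not depend on the cited results.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
We consider a DAS with $K$ antennas and $N$ users. The antennas are
located at points of a hexagonal lattice with unit spacing. The pair
$(i,j)\in\mathbb{Z}^2$ denotes the lattice point with Cartesian
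coordinates $(i+j/2,\sqrt3\,j/2)$, and $j$ is called its \emph{row}. Each
horizontal edge $\{(i-1,j),(i,j)\}$ is the base of two lattice triangles:
\begin{align*}
\text{upper:}\quad&\{(i-1,j),\,(i,j),\,(i-1,j+1)\},\\
\text{lower:}\quad&\{(i-1,j),\,(i,j),\,(i,j-1)\}.
\end{align*}
We say that these two triangles have \emph{level} $j$ and form a
\emph{diamond}. Every lattice triangle belongs to exactly one diamond.

As in \cite{Zhang2013}, $R(n)$ denotes the set of antennas that serve
user $n$, and $U(k)$ denotes the set of users served by antenna $k$. Our
only structural assumption is that \emph{every $R(n)$ is a lattice
triangle}.

This is the three-nearest-antenna rule for a user in a triangle whose
corners all carry antennas. Indeed, let $c$ be a corner of the triangle
and let $z$ be a lattice point outside it. Each corner is within distance
$1$ of $c$ and at distance at least $1$ from $z$. The points at least as
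close to $c$ as to $z$ form a half-plane, which therefore contains the
whole triangle.

Let $x(T)$ be the number of users with $R(n)=T$, and define
\begin{equation}
\Delta=\max_k|U(k)|,\qquad \mu=\max_T x(T).
\end{equation}
Lattice points without an antenna have load zero. All our upper bounds
remain valid when $\Delta$ is replaced by a larger integer.

\subsection{Problem Formulation}
An antenna serves its users over orthogonal channels. Thus two distinct
users $n$ and $n'$ \emph{conflict} if $R(n)\cap R(n')\neq\emptyset$. A
channel assignment is \emph{feasible} if it gives one channel to each
user, and different channels to conflicting users.

Every feasible assignment uses at least $\Delta$ channels. Finding the
minimum for a given instance is NP-hard, even when only upper triangles
are occupied \cite{McDiarmid2000}. We study the worst-case requirement
$\chi(\Delta)$, defined as the smallest number of channels that suffices
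for all instances whose loads are at most $\Delta$, with $K$ and $N$
arbitrary.

\section{Channel Assignment Algorithm}\label{sec:alg}
In this section, we construct a feasible assignment with the channel set
\begin{equation}
\CC=\{1,\ldots,\Delta+h\},\qquad h=\lceil\Delta/2\rceil .
\end{equation}
The only property of $h$ that we use is $\Delta\le2h$.

\subsection{Row-by-Row Channel Assignment Algorithm}
The levels are processed from bottom to top. At the start of stage $j$,
the users of levels below $j$ have a feasible assignment, and the other
users have no channel. Write $v_i=(i,j)$ and $t_i=(i,j-1)$, and let
diamond $i$ be the diamond with base $\{v_{i-1},v_i\}$. We use the
following notation, which is illustrated in Fig.~\ref{fig1}:
\begin{itemize}
\item Diamond $i$ contains $m_i$ users, of which $b_i$ are in its upper
triangle. The set of channels to be found for these $m_i$ users is $M_i$.
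\item $A_i$ is the set of channels used in the triangle
$\{t_i,t_{i+1},v_i\}$, and $a_i=|A_i|$.
\item $Q_i$ is the set of channels used in the three triangles that
contain $t_i$ and lie below row $j-1$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.55cm,y=1.342cm,font=\small]
\fill[gray!25] (0,0)--(0.5,1)--(1,0)--(0.5,-1)--cycle;
\draw (0,0)--(1,0) (-0.5,-1)--(1.5,-1) (0,-2)--(1,-2);
\draw (-0.5,-1)--(0.5,1)--(1.5,-1);
\draw (0,0)--(1,-2)--(1.5,-1) (1,0)--(0,-2)--(-0.5,-1);
\fill (0,0) circle (1.6pt) (1,0) circle (1.6pt)
 (0.5,1) circle (1.6pt) (-0.5,-1) circle (1.6pt)
 (1.5,-1) circle (1.6pt) (0,-2) circle (1.6pt) (1,-2) circle (1.6pt);
\node[left] at (0,0) {$v_{i-1}$};
\node[right] at (1,0) {$v_i$};
\node[left] at (-0.5,-1) {$t_{i-1}$};
\node[right] at (1.5,-1) {$t_{i+1}$};
\node[circle,draw,fill=white,inner sep=0.8pt] at (0.5,-1) {$t_i$};
\node at (0.5,0.33) {$M_i$};
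\node at (0.5,-0.33) {$M_i$};
\node at (0,-0.7) {$A_{i-1}$};
\node at (1,-0.7) {$A_i$};
\node at (0,-1.33) {$Q_i$};
\node at (0.5,-1.7) {$Q_i$};
\node at (1,-1.33) {$Q_i$};
\end{tikzpicture}
\caption{Diamond $i$ (shaded) and the channel sets below it.}
\label{fig1}
\end{figure}

The loads at $v_i$ and $t_i$ give, respectively,
\begin{align}
m_i+a_i+m_{i+1}&\le\Delta,\label{eq:v}\\
a_{i-1}+a_i+(m_i-b_i)+|Q_i|&\le\Delta.\label{eq:t}
\end{align}
The sets $Q_i$ remain fixed during the stage. The sets $A_i$ may be
changed, subject to
\begin{equation}\label{eq:A}
|A_i|=a_i,\quad A_i\cap(Q_i\cup Q_{i+1}\cup A_{i+1})=\emptyset
\quad\text{for all }i.
\end{equation}
This condition holds at the start of the stage.

The channels of $Q_i$ are forbidden in the lower triangle of diamond $i$,
but they need not be forbidden in its upper triangle. We therefore delete
any $\min\{b_i,|Q_i|\}$ channels from $Q_i$, call the remaining set
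$Q_i'$, and define the list
\begin{equation}
L_i=\CC\setminus(A_{i-1}\cup A_i\cup Q_i'),
\end{equation}
always in terms of the current sets $A_{i-1}$ and $A_i$. Diamond $i$ is
called \emph{open} if $Q_i'=\emptyset$, and \emph{restricted} otherwise.
For a restricted diamond, \eqref{eq:t} becomes
\begin{equation}\label{eq:res}
a_{i-1}+a_i+m_i+|Q_i'|\le\Delta .
\end{equation}
From \eqref{eq:res}, and from \eqref{eq:v} at $v_{i-1}$, we obtain
\begin{equation}\label{eq:L}
|L_i|\ge
\begin{cases}
m_i+h,&\text{if $i$ is restricted},\\
m_i+m_{i-1}+h-a_i,&\text{if $i$ is open}.
\end{cases}
\end{equation}

\begin{Def}
The row is \emph{filled up to $i$} if, for every $l\le i$,
\begin{equation}
M_l\subseteq L_l,\qquad |M_l|=m_l,\qquad M_l\cap M_{l-1}=\emptyset .
\end{equation}
Diamond $i$ is \emph{critical} if it is open and $a_i>h$. Otherwise it is
\emph{regular}.
\end{Def}

Being filled up to $i$ does not involve the sets $A_l$ or $M_l$ with
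$l>i$. The algorithm is stated next, and its two procedures are described
afterwards.

\medskip
\noindent\textbf{Algorithm S: Row-by-Row Channel Assignment}\\
At stage $j$,
\begin{itemize}
\item[]\emph{Step 1:} Visit the diamonds from left to right. If $m_i=0$,
set $M_i=\emptyset$. Otherwise, run $\textsc{Fill}(i,\emptyset)$ if $i$
is regular, and $\textsc{Repair}(i)$ if $i$ is critical.
\item[]\emph{Step 2:} For each $i$, distribute $A_i$ among the users of
its triangle. Give $m_i-b_i$ channels of $M_i\setminus Q_i$ to the lower
triangle of diamond $i$, and the other $b_i$ channels of $M_i$ to its
upper triangle.
\end{itemize}

\subsubsection{Exchange of Channels Along a Row}
To make room for a new diamond, we may have to change the diamonds on its
left. The freedom to do so is measured by
\begin{equation}
\delta_i=\big[\min\{a_i,h\}+m_i-h\big]^+ ,
\end{equation}
which depends only on the numbers of users at $v_i$.

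\begin{lemma}\label{lem1}
Suppose that the row is filled up to $i$. Let $X\subseteq M_i$ and
$Y\subseteq\CC$ satisfy $|X|>|Y|+\delta_i$. Then the sets $M_l$,
$l\le i$, can be changed so that the row is still filled up to $i$, and
the only change in $M_i$ is that one channel of $X$ is replaced by a
channel outside $M_i\cup Y$.
\end{lemma}

Repeated exchanges release any prescribed number of channels from a
sufficiently large set.

\begin{lemma}\label{lem2}
Suppose that the row is filled up to $i$. Let $S\subseteq\CC$ and an
integer $d\ge0$ satisfy
\begin{equation}\label{eq:rel}
|S|\ge d+m_i\qquad\text{or}\qquad |S|\ge2d+\delta_i .
\end{equation}
Then the sets $M_l$, $l\le i$, can be changed so that the row is still
filled up to $i$ and $|S\setminus M_i|\ge d$. No channel of $S$ enters
$M_i$ in this process.
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:A}.
\end{IEEEproof}

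The procedure $\textsc{Fill}(i,O)$ takes a regular diamond $i$ and a set
$O\subseteq L_i\setminus M_{i-1}$ with $|O|\le m_i$. It applies
Lemma~\ref{lem2} at index $i-1$, with $S=L_i$ and $d=m_i$. It then
selects a set $M_i$ of $m_i$ channels with
$O\subseteq M_i\subseteq L_i\setminus M_{i-1}$.

\subsubsection{A Procedure for Critical Diamonds}
A critical diamond only has to avoid $M_{i-1}\cup A_{i-1}\cup A_i$.
Enough channels remain if $M_{i-1}$ and $A_i$ have at least
\begin{equation}\label{eq:d}
d_i=m_{i-1}+a_{i-1}+a_i+m_i-(\Delta+h)
\end{equation}
channels in common. The procedure $\textsc{Repair}(i)$ creates this
overlap as follows:
\begin{itemize}
\item[]\textbf{R-1.} If $d_i\le0$, go to \textbf{R-5}. Otherwise, erase
$M_{i-1}$, $A_{i-1}$, and $A_i$, and set
\[
Z=Q_i\cup Q_{i+1}\cup A_{i+1},\quad
S=\CC\setminus(A_{i-2}\cup Q_{i-1}'\cup Z).
\]
\item[]\textbf{R-2.} Apply Lemma~\ref{lem2} at index $i-2$ to $S$ and
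$d_i$. Select $O\subseteq S\setminus M_{i-2}$ with $|O|=d_i$.
\item[]\textbf{R-3.} Select a new set $A_{i-1}$ of $a_{i-1}$ channels
outside $A_{i-2}\cup Q_{i-1}\cup Q_i\cup O$. Then select a new set
$A_i\supseteq O$ of $a_i$ channels outside $Z\cup A_{i-1}$.
\item[]\textbf{R-4.} Run $\textsc{Fill}(i-1,O)$.
\item[]\textbf{R-5.} Select a set $M_i$ of $m_i$ channels outside
$M_{i-1}\cup A_{i-1}\cup A_i$.
\end{itemize}

\subsection{Performance Analysis}
We can now state the main result.

\begin{Theorem}\label{thm1}
If every $R(n)$ is a lattice triangle and every antenna serves at most
$\Delta$ users, then \textbf{Algorithm S} finds a feasible assignment
with at most $\lceil3\Delta/2\rceil$ channels in $O(NK\Delta)$
operations. Moreover,
\begin{equation}
\lfloor3\Delta/2\rfloor\le\chi(\Delta)\le\lceil3\Delta/2\rceil .
\end{equation}
In particular, $\chi(\Delta)=3\Delta/2$ for every even $\Delta$.
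\end{Theorem}

The central step is to show that neither procedure runs out of channels.

\begin{lemma}\label{lem3}
Suppose that \eqref{eq:A} holds and the row is filled up to $i-1$.
\begin{itemize}
\item[(a)] If $i$ is regular, $O\subseteq L_i\setminus M_{i-1}$, and
$|O|\le m_i$, then $\textsc{Fill}(i,O)$ can be carried out.
\item[(b)] If $i$ is critical, then $\textsc{Repair}(i)$ can be carried
out.
\end{itemize}
In both cases, \eqref{eq:A} holds afterwards and the row is filled up
to $i$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

Theorem~\ref{thm1} is derived from Lemma~\ref{lem3} in
Appendix~\ref{app:C}. It also bounds the loss in weighted scheduling on a
single channel.

\begin{Cor}\label{cor1}
Let every $R(n)$ be a lattice triangle, and let $w_n\ge0$ be user
weights. Some set of pairwise non-conflicting users has total weight at
least $2/3$ of
\begin{equation}\label{eq:lp}
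\max\Big\{\sum_n w_nz_n:\ z\ge0,\ \sum_{n\in U(k)}z_n\le1\ \ \forall k\Big\}.
\end{equation}
The constant $2/3$ cannot be increased.
\end{Cor}

It is natural to ask whether the reassignments in \textbf{Algorithm S}
can be avoided. The smallest-last rule \cite{Matula1983} repeatedly
removes a user with the fewest remaining conflicts. It then visits the
users in reverse order and gives each one its first available channel.
The next theorem determines the factor that conflict counting can
certify.

\begin{Theorem}\label{thm2}
Let every $R(n)$ be a lattice triangle, and let
\begin{equation}
G=\min\big\{\lfloor5\Delta/3\rfloor,\
\Delta+\max\{\lfloor\Delta/2\rfloor,\mu\}\big\}.
\end{equation}
Every nonempty set of users has a member that conflicts with at most
$G-1$ other members. Hence the smallest-last rule uses at most $G$
channels. If $\Delta$ is a multiple of $6$, there is an instance in which
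every user conflicts with at least $5\Delta/3-1$ others.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:D}.
\end{IEEEproof}

\emph{Remark 1:} If each user is served by two adjacent antennas,
Shannon's bound $\lfloor3\Delta/2\rfloor$ is attained on the three sides
of one lattice triangle. Thus, at the same even load $\Delta$, two and
three serving antennas have the same worst-case channel requirement. For
a given user population, adding the third antenna can of course increase
$\Delta$.

\emph{Remark 2:} The last statement of Theorem~\ref{thm2} shows that, in
any order of the users, the last one may face $5\Delta/3-1$ earlier
conflicts. To guarantee fewer channels, one must make some of these
earlier users share a channel. This is the role of the set $O$ in
$\textsc{Repair}$.

\emph{Remark 3:} For odd $\Delta\ge3$, we do not determine which of the
two values in Theorem~\ref{thm1} equals $\chi(\Delta)$. By
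Theorem~\ref{thm2}, an instance that needs the larger value must have a
triangle with more than $\Delta/2$ users.

\subsection{Distributed Implementation of Algorithm S}
An exchange in Lemma~\ref{lem1} may travel along a whole row. The
shifting technique of Hochbaum and Maass \cite{Hochbaum1985} confines the
computation to blocks of bounded size, at the cost of some additional
channels.

\begin{Cor}\label{cor2}
Let every $R(n)$ be a lattice triangle, and suppose that the lattice
coordinates and $\Delta$ are known at the antennas. For each integer
$r\ge3$, a feasible assignment with at most
\begin{equation}
\frac{r}{r-2}\cdot\frac{3\Delta}{2}+10r
\end{equation}
channels is obtained by independent runs of \textbf{Algorithm S} on
blocks of $r\times r$ lattice points. Each run only needs information
about users whose serving antennas lie in its block.
\end{Cor}
\begin{IEEEproof}
Both corollaries are proved in Appendix~\ref{app:E}.
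\end{IEEEproof}

Neither the block size nor the number of channels depends on the size of
the network.

\section{Numerical Examples}\label{sec:ex}
This section gives four exact examples. The first three establish the
lower bounds, and the last illustrates $\textsc{Repair}$.

\emph{Example 1 (the factor $3/2$):} Fix a lattice triangle $T$. Place
$\lfloor\Delta/2\rfloor$ users in each of the three triangles that share
a side with $T$. If $\Delta$ is odd, place one more user in $T$. The
corners of $T$ have load $\Delta$, and no antenna has a larger load. Each
user is served by at least two corners of $T$, so all
$\lfloor3\Delta/2\rfloor$ users conflict with each other. For
$\Delta\ge2$, this instance also satisfies $\mu\le\Delta/2$.

\emph{Example 2 (the factor $5/3$):} Place $1$, $4$, and $2$ users,
respectively, in the triangles
\begin{align*}
T_1&=\{(0,0),(1,0),(0,1)\},\\
T_2&=\{(1,0),(2,0),(1,1)\},\\
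T_3&=\{(1,1),(0,2),(1,2)\}.
\end{align*}
Do the same in their images under the five nontrivial powers of the
$60^\circ$ rotation $(i,j)\mapsto(-j,i+j)$. The points $(0,0)$, $(1,0)$,
$(2,0)$, $(1,1)$ and their images have load $6$. The point $(1,2)$ and
its images have load $2$. Hence $\Delta=6$.

Counting the user itself, the number of users that share an antenna with
a given user is $6+4+4=14$ in $T_1$, $4+2+2+2=10$ in $T_2$, and
$2+4+4=10$ in $T_3$. Each count is at least $5\Delta/3$. Scaling all
populations gives the same ratio for every multiple of $6$.

\emph{Example 3 (another layout):} Place three inner antennas at distance
$1$ from the origin, at angles $0^\circ$, $120^\circ$, and $240^\circ$.
Place three outer antennas at distance $3$, at angles $60^\circ$,
$180^\circ$, and $300^\circ$. For even $\Delta$, place $\Delta/2$ users
at the origin, and $\Delta/2$ users at distance $3$ in the direction of
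each inner antenna.

The users at the origin select the three inner antennas. For any other
user, the squared distances are $4,13,13$ to the inner antennas and
$9,9,36$ to the outer antennas. It therefore selects the nearest inner
antenna and the two nearest outer antennas. The four serving sets
intersect pairwise, and each antenna belongs to exactly two of them. Thus
all loads equal $\Delta$, and $2\Delta$ channels are required. Each
serving set contains one antenna from each of the three opposite pairs,
so this planar instance is also tripartite.

\emph{Example 4 (a repair):} Let $\Delta=6$, so that $h=3$ and there are
$9$ channels. Suppose that $A_0=A_2=\{1,2,3,4\}$ and $A_1=\{5,6\}$, that
diamonds $1$ and $2$ each have two users in the upper triangle, and that
there are no other users. Then $L_1=L_2=\{7,8,9\}$, whereas the two
diamonds need four different channels. The previous row must therefore be
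changed.

Diamond $2$ is critical, with $d_2=1$. Taking $O=\{7\}$,
$\textsc{Repair}(2)$ can return $A_1=\{5,6\}$, $A_2=\{1,2,3,7\}$,
$M_1=\{7,8\}$, and $M_2=\{4,9\}$.

\section{Conclusions}\label{sec:con}
We have determined the worst-case spectrum requirement of CoMP
transmissions from the triangles of a hexagonal antenna lattice. It is
$3\Delta/2$ channels when the maximum antenna load $\Delta$ is even, and
one of the two nearest integers when $\Delta$ is odd. The upper bound is
attained by a row-by-row algorithm that combines channel exchanges along
a row with local repairs of the previous row. The antenna loads, which
set the step-sizes of the power allocation algorithm in \cite{Zhang2013},
thus also determine the required bandwidth to within a factor of $3/2$,
up to rounding.

\appendices
\numberwithin{equation}{section}

\section{Proof of Lemmas \ref{lem1} and \ref{lem2}}\label{app:A}
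The definition of $\delta_i$, together with \eqref{eq:v} and
$\Delta\le2h$, gives
\begin{equation}\label{eq:del}
[m_i-h]^+\le\delta_i\le\min\big\{m_i,\,[h-m_{i+1}]^+\big\}.
\end{equation}

We prove Lemma~\ref{lem1} by induction on $i$. Its hypothesis implies
$m_i>\delta_i$. The statement is therefore vacuous when $m_i=0$, which
covers all sufficiently small $i$. It is also vacuous when $a_i\ge h$,
because then $\delta_i=m_i$. We may thus assume $a_i<h$, so that
$\delta_i\ge a_i+m_i-h$.

We first show that
\begin{equation}\label{eq:key}
|L_i|-2m_i+\delta_i\ge\delta_{i-1}.
\end{equation}
If $i$ is open, then by \eqref{eq:L} and \eqref{eq:del} the left hand
side is at least
\[
m_{i-1}+(h-a_i-m_i+\delta_i)\ge m_{i-1}\ge\delta_{i-1}.
\]
If $i$ is restricted, it is at least
\[
h-m_i+[m_i-h]^+=[h-m_i]^+\ge\delta_{i-1}.
\]

Define
\[
X'=L_i\setminus(M_i\cup Y),\qquad Y'=M_i\setminus X .
\]
By \eqref{eq:key} and the hypothesis,
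\begin{equation}\label{eq:XY}
|X'|-|Y'|\ge|L_i|-2m_i+|X|-|Y|>\delta_{i-1}.
\end{equation}
If some channel of $X'$ is outside $M_{i-1}$, we substitute it for any
channel of $X$, and the proof is complete.

Otherwise $X'\subseteq M_{i-1}$. By \eqref{eq:XY}, the induction
hypothesis applies to $X'$ and $Y'$ at index $i-1$. It keeps the row
filled up to $i-1$ and replaces some $\alpha\in X'$ in $M_{i-1}$ by a
channel $\beta\notin M_{i-1}\cup Y'$. If $\beta\in M_i$, then
$\beta\in X$, and we replace $\beta$ by $\alpha$ in $M_i$. If
$\beta\notin M_i$, we replace any channel of $X$ by $\alpha$.

In both cases the new $M_i$ does not contain $\beta$, and the new
$M_{i-1}$ does not contain $\alpha$. The two sets are therefore disjoint.
Since $\alpha\in X'$, the new channel of $M_i$ lies in $L_i$ and outside
both $Y$ and the old $M_i$. This proves Lemma~\ref{lem1}.

We turn to Lemma~\ref{lem2}. If $|S|\ge d+m_i$, no change is needed.
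Suppose that $|S|\ge2d+\delta_i$, and put $X=S\cap M_i$ and
$Y=S\setminus M_i$. As long as $|Y|<d$, we have
\[
|X|=|S|-|Y|>d+\delta_i>|Y|+\delta_i .
\]
Lemma~\ref{lem1} then replaces a channel of $S$ in $M_i$ by a channel
outside $M_i\cup Y$, and hence outside $S$. This adds one element to $Y$
and removes none. After at most $d$ exchanges, $|Y|\ge d$.

\section{Proof of Lemma \ref{lem3}}\label{app:B}
\emph{Part (a).} We verify \eqref{eq:rel} at index $i-1$, with $S=L_i$
and $d=m_i$. There are three cases, and each uses \eqref{eq:L}.
\begin{itemize}
\item If $i$ is open, then $a_i\le h$, so $|L_i|\ge m_i+m_{i-1}$.
\item If $i$ is restricted and $m_i>h$, then $m_{i-1}<h$ by
\eqref{eq:v}, so again $|L_i|\ge m_i+m_{i-1}$.
\item If $i$ is restricted and $m_i\le h$, then $\delta_{i-1}\le h-m_i$
by \eqref{eq:del}, so $|L_i|\ge2m_i+\delta_{i-1}$.
\end{itemize}
After Lemma~\ref{lem2} is applied, $L_i\setminus M_{i-1}$ has at least
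$m_i$ elements and still contains $O$. Hence $M_i$ can be selected. No
set $A_l$ has changed.

\emph{Part (b).} Write $d=d_i$. If $d\le0$, then \eqref{eq:d} shows that
\textbf{R-5} is possible. The selected set lies in $L_i\setminus M_{i-1}$
because $Q_i'=\emptyset$. From now on, let $d>0$.

Applying \eqref{eq:v} at $v_{i-1}$ and at $v_i$ to \eqref{eq:d} gives,
respectively,
\begin{equation}\label{eq:d2}
d\le a_i-h,\qquad d\le m_{i-1}+a_{i-1}-h .
\end{equation}
The first inequality and $\Delta\le2h$ imply
\begin{equation}\label{eq:d3}
\Delta-a_i\le h-d .
\end{equation}
By \eqref{eq:t}, $a_{i-1}\le\Delta-a_i<h$. Therefore diamond $i-1$ is
regular, and \eqref{eq:d2} gives $d\le m_{i-1}$ and $d\le a_i$.

By \eqref{eq:t} at $t_i$ and $t_{i+1}$, we have
$|Q_i|\le\Delta-a_i-a_{i-1}$ and $|Q_{i+1}|+a_{i+1}\le\Delta-a_i$. Thus
\begin{equation}\label{eq:Z}
|Z|+a_{i-1}\le2(\Delta-a_i)\le2h-2d .
\end{equation}

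Consider \textbf{R-2}. The erasures in \textbf{R-1} leave the row filled
up to $i-2$. If diamond $i-1$ is open, then \eqref{eq:v} at $v_{i-2}$,
\eqref{eq:Z}, and \eqref{eq:d2} yield
\begin{align*}
|S|&\ge h+m_{i-2}+m_{i-1}-|Z|\\
&\ge m_{i-2}+2d+(m_{i-1}+a_{i-1}-h)\\
&\ge m_{i-2}+3d .
\end{align*}
If diamond $i-1$ is restricted, then \eqref{eq:res} at index $i-1$,
\eqref{eq:Z}, and \eqref{eq:d2} yield
\begin{align*}
|S|&\ge h+a_{i-1}+m_{i-1}-|Z|\\
&\ge a_{i-1}+2d+(m_{i-1}+a_{i-1}-h)\\
&\ge a_{i-1}+3d .
\end{align*}
Moreover, $\delta_{i-2}\le[h-m_{i-1}]^+\le a_{i-1}$ by \eqref{eq:del} and
\eqref{eq:d2}. In either case \eqref{eq:rel} holds at index $i-2$, so the
set $O$ exists.

Consider \textbf{R-3}. By \eqref{eq:t} at $t_{i-1}$ and $t_i$, and by
\eqref{eq:d3}, the number of channels forbidden for $A_{i-1}$ is at most
\begin{align*}
(a_{i-2}+|Q_{i-1}|)+|Q_i|+d&\le(\Delta-a_{i-1})+(h-d)+d\\
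&=|\CC|-a_{i-1}.
\end{align*}
Hence $A_{i-1}$ can be selected. By \eqref{eq:Z} and \eqref{eq:d3},
\[
|Z\cup A_{i-1}|\le2(\Delta-a_i)\le|\CC|-a_i .
\]
The set $O$ is disjoint from $Z\cup A_{i-1}$, and $|O|\le a_i$. Hence
$A_i\supseteq O$ can be selected. The two choices restore every condition
in \eqref{eq:A} that involves $A_{i-1}$ or $A_i$.

Consider \textbf{R-4}. The set $O$ avoids $A_{i-2}$, $Q_{i-1}'$, the new
$A_{i-1}$, and $M_{i-2}$. Thus $O\subseteq L_{i-1}\setminus M_{i-2}$.
Since diamond $i-1$ is regular and $|O|\le m_{i-1}$, part (a) fills the
row up to $i-1$ with $O\subseteq M_{i-1}$.

Finally, $O\subseteq M_{i-1}\cap A_i$, and therefore
\begin{align*}
|M_{i-1}\cup A_{i-1}\cup A_i|&\le m_{i-1}+a_{i-1}+a_i-d\\
&=|\CC|-m_i .
\end{align*}
So \textbf{R-5} is possible. As $Q_i'=\emptyset$, it fills the row up
to $i$.

\section{Proof of Theorem \ref{thm1}}\label{app:C}
We show by induction that, after stage $j$, the users of levels at most
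$j$ have a feasible assignment. This is trivial below the lowest occupied
level.

By Lemma~\ref{lem3}, Step 1 fills the whole row and preserves
\eqref{eq:A}. Since $M_i$ avoids $Q_i'$, we have $|M_i\cap Q_i|\le b_i$.
Step 2 is therefore possible. It remains to check that no channel is used
twice at one antenna.
\begin{itemize}
\item In the rows below $j-1$, the stage has changed nothing.
\item At $t_i$, the channel sets are $Q_i$, $A_{i-1}$, $A_i$, and a
subset of $M_i\setminus Q_i$. They are pairwise disjoint by \eqref{eq:A}
and $M_i\subseteq L_i$.
\item At $v_i$, the channel sets are $A_i$, $M_i$, and $M_{i+1}$. They
are pairwise disjoint because the row is filled.
\item An antenna in row $j+1$ belongs to just one triangle of level at
most $j$, whose users have distinct channels. Higher antennas belong to
none.
\end{itemize}
This completes the induction and proves
$\chi(\Delta)\le\Delta+h=\lceil3\Delta/2\rceil$. The lower bound is
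Example 1.

Only nonempty diamonds require work. Processing diamond $i$ calls
Lemma~\ref{lem1} at most $m_i+2m_{i-1}$ times, not counting recursive
calls. This gives at most $3N$ calls over all stages. Each call recurses
through at most $K$ diamonds and performs a bounded number of operations
on subsets of $\CC$ at each of them. The remaining work is a bounded
number of such operations per nonempty diamond. The total is
$O(NK\Delta)$.

\section{Proof of Theorem \ref{thm2}}\label{app:D}
Fix a nonempty set of users. In this appendix, $x(T)$ counts only the
members of this set, and $\mu'\le\mu$ is the maximum of $x(T)$. For an
occupied triangle $T$, let
\[
g(T)=\sum_{T':\,T'\cap T\neq\emptyset}x(T').
\]
A user in $T$ conflicts with $g(T)-1$ other members. We must show that
$\min_Tg(T)\le G$.

Choose an occupied triangle $T$ whose centroid is leftmost. After a
translation and possibly a reflection in a row, we may assume that
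$T=\{p,q,s\}$, where $p=(0,0)$, $q=(1,0)$, and $s=(0,1)$. By the choice
of $T$, every occupied triangle that contains $p$ also contains $q$. For
the same reason, the only triangles at $s$ that can be occupied are $T$
and
\begin{align*}
V&=\{s,(1,1),q\},\\
V'&=\{s,(1,1),(0,2)\},\\
T'&=\{s,(-1,2),(0,2)\}.
\end{align*}
Since $T$ and $V$ contain $q$, whose load is at most $\Delta$,
\begin{equation}\label{eq:g1}
g(T)\le\Delta+x(T')+x(V').
\end{equation}
If $x(T')=0$, then $g(T)\le\Delta+\mu'$. Otherwise $T'$ is also a
leftmost occupied triangle. Reflecting the argument in the row of $s$
gives
\begin{equation}\label{eq:g2}
g(T')\le\Delta+x(T)+x(V).
\end{equation}
The four populations in \eqref{eq:g1} and \eqref{eq:g2} sum to at most
$\Delta$, because all four triangles contain $s$. One of the two bounds
is thus at most $\Delta+\lfloor\Delta/2\rfloor$. In all cases,
\begin{equation}\label{eq:g3}
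\min_Tg(T)\le\Delta+\max\{\lfloor\Delta/2\rfloor,\mu'\}.
\end{equation}

If $\mu'\le2\Delta/3$, the right hand side of \eqref{eq:g3} is at most
$5\Delta/3$. If $\mu'>2\Delta/3$, a triangle $T$ with $x(T)=\mu'$
satisfies
\[
g(T)\le\mu'+3(\Delta-\mu')<5\Delta/3 .
\]
Since $g$ is integer valued, we conclude that $\min_Tg(T)\le G$.

In the reverse removal order, each user therefore conflicts with at most
$G-1$ earlier users, and one of $G$ channels is available to it. The last
statement of the theorem is Example 2.

\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}\label{app:E}
The feasible set of \eqref{eq:lp} is a rational polytope, so there is a
rational optimum solution $z$. Choose a positive even integer $D$ such
that all $Dz_n$ are integers, and replace user $n$ by $Dz_n$ copies. All
loads are then at most $D$. By Theorem~\ref{thm1}, the copies can be
assigned to $3D/2$ channels. Their total weight is $D\sum_nw_nz_n$, so
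some channel carries weight at least $\frac23\sum_nw_nz_n$. The copies on
this channel belong to distinct, non-conflicting users.

For sharpness, take Example 1 with $\Delta=2$ and unit weights. The
choice $z_n=1/2$ has value $3/2$, while a channel can carry only one
user. This proves Corollary~\ref{cor1}.

For Corollary~\ref{cor2}, consider the shifts $s\in\{0,\ldots,r-1\}$.
Shift $s$ partitions the lattice into $r\times r$ blocks according to the
value of
\[
\big(\lfloor(i-s)/r\rfloor,\ \lfloor(j-s)/r\rfloor\big).
\]
A triangle involves two consecutive values of $i$ and two consecutive
values of $j$. It therefore lies within a single block for at least $r-2$
shifts. Divide its users as evenly as possible among the first $r-2$ such
shifts.

An antenna belongs to six triangles, so its load in one shift is at most
\[
\sum_{T\ni k}\Big\lceil\frac{x(T)}{r-2}\Big\rceil
\le\Delta':=\Big\lfloor\frac{\Delta}{r-2}\Big\rfloor+6 .
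\]
Reserve a separate group of $\lceil3\Delta'/2\rceil$ channels for each
shift, and run \textbf{Algorithm S} with this group in each block of the
shift. Different blocks of one shift have no common antenna, and
different shifts have no common channel. The combined assignment is
therefore feasible. The number of channels is
\[
r\Big\lceil\frac{3\Delta'}{2}\Big\rceil
\le\frac{r}{r-2}\cdot\frac{3\Delta}{2}+10r .
\]

\end{document}
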